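# Identifying Path-Specific Policies From Finite Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification theory for hidden variable graphs usually gives every record its own hidden causes. In data on twins, siblings, or repeated episodes in one patient, some hidden causes are common to a small cluster of records. We ask which effects this identifies, and how large the clusters must be. Our targets are responses to path-specific policies, which include ordinary interventions. We assume finite observed state spaces, positive kernels, independent parentless hidden variables, and records that are i.i.d. given the shared hidden variables.

For every such graph and every $k$, we give a necessary and sufficient graphical condition for clusters of size $k$ to identify the response for all policies and all finite state spaces. Whether some $k$ suffices is decidable in polynomial time. Whether a given $k\ge2$ suffices is NP-complete.

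With one shared hidden variable and at most $d$ states per observed variable, exactly four cases occur for large $d$. The required cluster size is constant, or it grows polynomially in $d$, or only infinite clusters suffice, or no cluster does. If the shared variable is instead an observed covariate with $N$ equally likely levels, and kernels are bounded below, an effect that needs clusters of size $k$ needs $\Theta(N^{1-1/k})$ independent records for a small fixed error.

## Introduction

A path-specific policy chooses a treatment from a patient's history and applies it along some causal pathways only. Shpitser and Sarkar (2017) defined responses to such policies and gave an identification algorithm for them; see also Shpitser and Sherman (2018). For unrestricted policies, identification fails exactly when there is a hedge (Shpitser and Pearl 2006; Huang and Valtorta 2006) or a recanting district (Shpitser 2013).

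These impossibility results assume one record for each draw of the hidden variables. Yet the application behind path-specific policies is chronic disease, in which a patient is seen many times. Some confounders, such as genotype, persist between episodes. Others do not. When the algorithm fails, it is natural to ask whether a second or third record would help.

Weinstein and Blei (2024) give graphical identification results for clusters of infinite size. Chernozhukov et al. (2013) show that in short panels with a persistent confounder, an average effect can generally only be bounded. Imai, Tingley and Yamamoto (2013) identify mediated effects in crossover experiments that manipulate the mediator. Guo et al. (2024) and Rabel and Runge (2026) obtain identification from exchangeability and from symmetries among mechanisms. We know of no published complete criterion for a given finite cluster size, even for ordinary interventions.

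We give such a criterion. The target splits into factors that can be measured on different records, and identification holds exactly when these factors can be distributed without creating either classical obstruction. The main work is necessity. The usual counterexamples, applied to the graph of a whole cluster, would give different mechanisms to different records. We need two models in which all records have the same mechanisms and every way of distributing the factors fails at once.

### Why Should A Second Record Help?

Consider the graph with edges $W\to A$, $A\to M$, $A\to Y$ and $M\to Y$. A hidden $H$ causes $W$ and $M$, and a hidden $U$ causes $W$ and $Y$. We want to choose the drug $A$ from the covariate $W$, while adherence $M$ behaves as under a reference drug $a'$. This is Figure 1(c) of Shpitser and Sarkar, their example in which $p(Y(f(W),M(a')))$ is not identified.

Suppose $U$ persists between episodes and $H$ is drawn afresh. Then two episodes identify the response. The first supplies the behavior of $(W,M)$ under $a'$. The second supplies the behavior of $Y$ under $f(W)$, at the same value of $U$. No model for $U$ is needed. If instead $H$ persists and $U$ does not, our results show that no finite number of episodes suffices in general.

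## Preliminaries

### Graphs

Let $\mathcal G$ be a DAG with observed vertices $\mathbf V$ and hidden vertices that have no parents. Two observed vertices are *linked* if they have a hidden parent in common. A set of observed vertices is *connected* if the links among its members connect it.

A *hedge* for a connected set $X$ is a connected set $F\supsetneq X$ in which every vertex of $F\setminus X$ has a child in $F$. Every vertex of $F$ then has a directed path to $X$ inside $F$.

### Causal Models Of A Cluster

The hidden variables are mutually independent and have arbitrary state spaces. They are divided into *private* variables $\mathbf H$ and *shared* variables $\mathbf U$. Each observed $V$ has a finite state space and a strictly positive kernel $\theta_V$, which is its distribution given its parents. For $S\subseteq\mathbf V$, put
$$Q_S(x\mid u)=\mathbb E_{\mathbf H}\prod_{V\in S}\theta_V(x_V\mid x_{\mathrm{pa}(V)},\mathbf H,u).$$

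A cluster is generated by drawing $\mathbf U$ once and drawing everything else independently for each record. A cluster of size $k$ therefore has law
$$P_k(x^1,\dots,x^k)=\mathbb E_{\mathbf U}\prod_{i=1}^k Q_{\mathbf V}(x^i\mid\mathbf U).$$
In particular, records do not affect one another. The law $P_k$ factorizes according to the graph $\mathcal G^k$, which has $k$ copies $V^i,H^i$ of each observed and private vertex and one copy of each shared vertex.

We use the following known result, in $\mathcal G^k$ as well as in $\mathcal G$.

**Lemma 1** (Tian and Pearl 2002; see also Richardson et al. 2023). *Let $q_S$ be the expectation of $\prod_{V\in S}\theta_V$ over all hidden variables. If $V\in S$ has no child in $S$, then $q_{S\setminus\{V\}}=\sum_{x_V}q_S$. If $S'$ is a connected component of $S$, then $q_{S'}=\prod_{V\in S'}q_{S_{\le V}}/q_{S_{<V}}$, where the subscripts denote initial segments of $S$ in a topological order.*

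Start from all observed vertices, and apply these two steps as long as possible while retaining a connected set $X$. If $X$ has a hedge, the procedure ends at one. Otherwise it ends at $X$ and identifies $q_X$.

### Responses To Path-Specific Policies

A *query* specifies treatments $\mathbf A\subset\mathbf V$ and outcomes $\mathbf Y\subseteq\mathbf V\setminus\mathbf A$. It partitions the edges from each treatment to non-treatments into *slots*. Each slot $e$ has a set $\mathbf W_e$ of inputs. These are observed non-treatments that precede the slot's treatment in a fixed topological order.

A policy $f$ sends the treatment value $f_e(x_{\mathbf W_e})$ along the edges of $e$. One slot per treatment gives an ordinary dynamic regime. Two slots give a policy of interest and a reference policy.

The *policy graph* replaces the treatments by one vertex for each slot $e$. This vertex has parents $\mathbf W_e$, and its children are the heads of the edges in $e$. Let $\mathbf Y^*$ be the observed non-treatment ancestors of $\mathbf Y$ in this graph, including $\mathbf Y$. Under the structural equation model with independent errors, the response is
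$$p(\mathbf Y(f)=x_{\mathbf Y})=\sum_{x_{\mathbf Y^*\setminus\mathbf Y}}\mathbb E_{\mathbf U}\,Q^f_{\mathbf Y^*}(x\mid\mathbf U).$$
The superscript means that each treatment argument of each kernel is replaced by the output of the corresponding slot.

The query is *$k$-identified* if $P_k$ determines the response for every policy and every choice of finite observed state spaces.

## Identification From Clusters

### Cells And Placements

The *districts* are the connected components of $\mathbf Y^*$. The *cells* are its connected components when only links through private variables are counted. Distinct districts have no hidden parent in common, and distinct cells have no private parent in common. Hence
$$p(\mathbf Y(f)=x_{\mathbf Y})=\sum_{x_{\mathbf Y^*\setminus\mathbf Y}}\ \prod_{\text{districts }D}\mathbb E_{\mathbf U}\prod_{\text{cells }C\subseteq D}Q^f_C(x\mid\mathbf U).\tag{1}$$

A *placement* of a district $D$ in $k$ copies is a map $\sigma$ from its cells to $\{1,\dots,k\}$. It defines a connected subset of $\mathcal G^k$,
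$$D^\sigma=\{V^{\sigma(C)}:\ C\text{ a cell of }D,\ V\in C\}.$$
The placement has a *conflict* if two vertices placed in the same copy receive edges from different slots of the same treatment. It is *valid* if it has no conflict and $D^\sigma$ has no hedge in $\mathcal G^k$. A hedge only uses copies that contain a cell, so empty copies do not affect validity.

### The Identifying Formula

**Theorem 1.** *If every district $D$ has a valid placement $\sigma$ in $k$ copies, the query is $k$-identified. The factor of $D$ in (1) equals $q_{D^\sigma}(x^1,\dots,x^k)$, computed from $P_k$ by Lemma 1. Here $x^i$ agrees with $x$ on $\mathbf Y^*$, and gives each treatment the output of its slot that enters the cells placed in copy $i$. All other values are arbitrary.*

In the opening example the cells are $\{W,M\}$ and $\{Y\}$. They conflict in one copy, and placing them in different copies is valid. The Appendix derives the formula.

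A second record can also remove a hedge. Let $A\to M_1$, let $A$ and $M_2$ have a private parent in common, and let $M_1$ and $M_2$ have a shared parent in common. For the joint response of $(M_1,M_2)$ to setting $A=a$, the set $\{A,M_1,M_2\}$ is a hedge. It disappears when $M_1$ and $M_2$ are placed in different copies.

## On Completeness

Our main result is the converse of Theorem 1. All proofs are in the Appendix.

**Theorem 2.** *If some district has no valid placement in $k$ copies, there are finite observed state spaces, a policy, and two models with positive kernels that have the same $P_k$ and different responses. Thus a query is $k$-identified if and only if every district has a valid placement in $k$ copies.*

For $k=1$ this is the known criterion. The proof builds on the parity counterexamples of Shpitser and Pearl (2006), and on the perturbations of the uniform distribution used by Evans (2018). Its new step attaches a cancelling factor to each placement and shows that the product of these factors can be realized with identical mechanisms in all records.

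**Corollary 1.** *Suppose all hidden variables are shared. The query is $k$-identified if and only if every district $D$ satisfies two conditions:*

1. *$D$ has no hedge in $\mathcal G$.*
2. *$D$ can be colored with $k$ colors so that vertices joined by a directed edge have the same color, and vertices receiving different slots of one treatment have different colors.*

In this setting, clusters of a fixed size identify no new ordinary query. They do identify new path-specific queries, such as effects through parallel mediators with a persistent common cause.

The quantifier over state spaces in Theorem 2 cannot be dropped. Let $U$ be a shared parent of outcomes $M_1,M_2,M_3$. Let $A$ enter $M_1$ and $M_2$ through two slots without inputs, and let $A$ and $M_3$ have a private parent in common. No two cells can occupy one copy, so three records are needed in general.

If $A$ is binary, two records suffice. When the two slots have equal values, $M_1$ and $M_2$ can be measured together. Otherwise write $Q_{\{M_3\}}=\sum_aQ_{\{A,M_3\}}$, and measure each summand together with the outcome that is assigned the value $a$.

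## Finding The Smallest Cluster

**Theorem 3.** *Whether a query is $k$-identified for some $k$ is decidable in polynomial time. If it is, the largest number of cells in a district is a sufficient cluster size. For each fixed $k\ge2$, deciding whether a query is $k$-identified is NP-complete. Hardness holds with one shared variable and an ordinary intervention that sets treatments to constants.*

The polynomial algorithm treats each district separately.

1. Place every cell in its own copy.
2. If $D^\sigma$ has a hedge, choose a vertex $V^i$ of the hedge outside $D^\sigma$. Fail if $V\notin D$. Otherwise merge copy $i$ with the copy in which $V$ is placed, and repeat this step.
3. Fail if the final placement has a conflict. Otherwise return it.

## Bounded State Spaces

A cluster that is large relative to the state spaces can identify more. Consider $W\to A\to Y$, where a shared $U$ causes $W$ and $A$, and a private $H$ causes $W$ and $Y$. The set $\{W,A,Y\}$ is a hedge for the only cell $\{Y\}$. So no fixed $k$ works for all state spaces.

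However, with $p_u=Q_{\mathbf V}(\cdot\mid u)$, adjustment gives $p(Y(a)=y)=\sum_wp_u(w)p_u(y\mid a,w)$ for every $u$. Clearing denominators and then averaging over $U$ gives
$$p(Y(a)=y)=\frac{\sum_w\mathbb E\big[p_U(w)\,p_U(w,a,y)\prod_{w'\ne w}p_U(w',a)\big]}{\mathbb E\big[\prod_{w}p_U(w,a)\big]}.$$
If $W$ has $d$ states, each expectation is a probability under $P_{d+1}$. This uses the classical connection between polynomial functionals and unbiased estimation (Halmos 1946).

### One Shared Variable

Suppose $\mathbf U=\{U\}$, with any set of children and any private confounding. This is the usual fixed effects setting, in which one unrestricted variable represents everything that a cluster has in common. Let $k^*(d)$ be the least $k$ for which $P_k$ determines the response for all policies and all observed state spaces of size at most $d$.

Call a district *rigid* if it contains no child of $U$. At most one district is not rigid. Let $k_0$ be the least number of copies in which that district has a valid placement. Set $k_0=\infty$ if it has none, and $k_0=1$ if all districts are rigid. Let $\mathcal G_0$ be $\mathcal G$ with $U$ deleted.

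**Theorem 4.** *Suppose there is one shared variable. There are constants $d_0,c,C>0$, depending only on the graph and query, such that the following holds for $d\ge d_0$.*

1. *If the query is not $1$-identified in $\mathcal G_0$, even infinite clusters fail to determine the response for some policy and state spaces of size at most $d$.*

*Otherwise infinite clusters determine the response, and:*

2. *If $k_0=\infty$, then $k^*(d)=\infty$.*
3. *If $k_0<\infty$ and some rigid district has a hedge in $\mathcal G$, then $d^c\le k^*(d)\le d^C$.*
4. *If $k_0<\infty$ and no rigid district has a hedge in $\mathcal G$, then $k^*(d)=k_0$.*

The case can be determined in polynomial time, and all four cases occur. The graph $A\to Y$ gives case 1 with a private confounder and case 2 with a shared one. The last example gives case 3. The opening example gives case 4, with $k_0=2$.

### A Covariate With Many Levels

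Cluster size also governs estimation from independent records. Suppose $U$ is observed and uniform on $N$ levels, with arbitrary effects on its children. Records that happen to have the same level then act as a cluster. Zeng et al. (2024) study the average treatment effect with a many-level covariate. They show that consistency requires $N/\log N$ records up to constants when the covariate law is unknown, while any number much larger than $\sqrt N$ suffices under homogeneous effects. We use the same standard tools, U-statistics and moment matching, for an arbitrary graph.

**Theorem 5.** *Fix a graph with one shared variable, the state spaces of $\mathbf V$, and a policy. Suppose $k<\infty$ is the least cluster size that determines the response. Now let $U$ be observed and uniform on $N$ levels, and let records be i.i.d. For all sufficiently small fixed $\varepsilon,\delta>0$, the number of records needed to estimate the response within $\varepsilon$ with probability $2/3$, uniformly over models with all $\theta_V\ge\delta$, is $\Theta(N^{1-1/k})$ as $N\to\infty$.*

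In case 4 of Theorem 4, the largest exponent over policies and state spaces is therefore $1-1/k_0$.

## Conclusion

Over unrestricted finite state spaces, a cluster of size $k$ identifies a query exactly when its cells can be placed in $k$ records without a hedge or a conflict. With one shared variable, we also classified what larger clusters achieve on bounded, sufficiently large state spaces.

We have not classified bounded state spaces with several independent shared variables, or found the exact cluster size for each small state space. The results also rely on records being i.i.d. given the shared variables, which excludes carryover between episodes.

## References

Chernozhukov, V.; Fernández-Val, I.; Hahn, J.; and Newey, W. 2013. Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46.

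Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability.* Freeman.

Guo, S.; Zhang, C.; Mohan, K.; Huszár, F.; and Schölkopf, B. 2024. Do Finetti: On causal effects for exchangeable data. *NeurIPS.*

Halmos, P. R. 1946. The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Huang, Y., and Valtorta, M. 2006. Pearl's calculus of intervention is complete. *UAI.*

Imai, K.; Tingley, D.; and Yamamoto, T. 2013. Experimental designs for identifying causal mechanisms. *JRSS A* 176.

Rabel, M., and Runge, J. 2026. Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697.

Richardson, T. S.; Evans, R. J.; Robins, J. M.; and Shpitser, I. 2023. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.

Shpitser, I. 2013. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37.

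Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI.*

Shpitser, I., and Sarkar, S. 2017. Personalizing path-specific effects. arXiv:1709.03862.

Shpitser, I., and Sherman, E. 2018. Identification of personalized effects associated with causal pathways. *UAI.*

Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. *UAI.*

Weinstein, E. N., and Blei, D. M. 2024. Hierarchical causal models. arXiv:2401.05330.

Zeng, Z.; Balakrishnan, S.; Han, Y.; and Kennedy, E. H. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix

### Derivation For The Opening Example

Place $\{W,M\}$ in copy 1 and $\{Y\}$ in copy 2. A hedge cannot contain $A^1$ or $A^2$, which have no links. It cannot contain $Y^1$ or $W^2$, which then have no available child. It cannot contain $M^2$, which is linked only to $W^2$. So the placement is valid.

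Reweight $P_2$ in proportion to $1/\{p(a^1\mid w^1)p(a^2\mid w^2)\}$, and call the result $q$. Summing out $Y^1$ and $W^2$ gives
$$q(w^1,m^1,m^2,y^2\mid a^1,a^2)=r(m^2\mid a^2)\,\mathbb E_U\big[Q_{\{W,M\}}(w^1,m^1\mid a^1,U)\,\theta_Y(y^2\mid m^2,a^2,U)\big],$$
where $r=\mathbb E_H\theta_M$ does not depend on $U$. Comparison with (1) yields
$$p(Y(f(W),M(a'))=y)=\sum_{w,m}q\big(W^1=w,M^1=m,Y^2=y\mid A^1=a',A^2=f(w),M^2=m\big).$$

### Proof Of Theorem 1

Since $D^\sigma$ has no hedge, Lemma 1 identifies $q_{D^\sigma}$. Distinct cells have no private parent in common, so
$$q_{D^\sigma}(x^1,\dots,x^k)=\mathbb E_{\mathbf U}\prod_{C\subseteq D}Q_C(x^{\sigma(C)}\mid\mathbf U).$$
Since there is no conflict, the arguments in the theorem are well defined. They turn each $Q_C$ into $Q_C^f$. ∎

### A Family Of Models

Fix a district $D$, a cluster size $k$, and a finite set $\mathcal S$ of placements of $D$, each with a hedge $F_\sigma$. Let $\Gamma=(\mathbb Z/2)^l$ and $m=|\Gamma|$. The characters of $\Gamma$ take values $\pm1$. Below, "cell" means a cell of $D$. All averages and densities refer to uniform measures.

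**Signs and tags.** Each observed variable has a sign $s_V\in\{\pm1\}$. Each treatment with slots also has a tag, which names one of its slots.

In the policy graph, let every slot or observed vertex that is an ancestor of $\mathbf Y$, other than the members of $\mathbf Y$, choose one child that is also an ancestor. For $V\in\mathbf Y^*$, let $\chi_V$ be $s_V$ times the signs of the vertices that chose $V$. Here the sign of a slot means the sign of its treatment.

For $V\in D$, let $\xi_V$ be $\chi_V$ times the indicator that every treatment parent of $V$ carries the tag of the slot through which it enters $V$. Put
$$\xi_C=\prod_{V\in C}\xi_V,\qquad \beta=\prod_{V\in\mathbf Y^*\setminus D}(1+\chi_V/2),\qquad s_{\mathbf Y}=\prod_{Y\in\mathbf Y}s_Y.$$
If a placement $\sigma$ has a conflict, the tags force $\prod_C\xi_C(x^{\sigma(C)})=0$ for all records $x^1,\dots,x^k$.

We use the following policy $f$. Slot $e$ outputs the tag $e$, the product of the signs of the vertices that chose $e$, and zero in the coordinates introduced below. After substituting $f$, we have $\xi_V=\chi_V$ and $\prod_{V\in\mathbf Y^*}\chi_V=s_{\mathbf Y}$. The map from the signs to the $\chi_V$ is triangular, so the $\chi_V$ are independent and uniform when the signs are. Therefore
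$$\operatorname{avg}(s_{\mathbf Y}\beta)=0,\qquad \operatorname{avg}\Big(s_{\mathbf Y}\beta\prod_C\xi_C\Big)=2^{-|\mathbf Y^*\setminus D|}.\tag{2}$$

**Blocks.** Fix a spanning tree of each cell made of private links. For $\sigma\in\mathcal S$, extend the placed trees to a spanning tree of $D^\sigma$, and then to one of $F_\sigma$. Label each added edge by a hidden parent common to its endpoints.

Deleting the edges with shared labels splits $F_\sigma$ into *blocks*. Each block lies in one copy. Since $D^\sigma$ is a subtree, a block either misses $D^\sigma$ or meets it in exactly one cell. Call a block *free* in the first case. Write $b(\sigma,C)$ for the block containing the cell $C$, and call it *proper* if it is larger than that cell. Blocks of different placements are regarded as distinct.

For each $\sigma$ and each $v=V^i\in F_\sigma\setminus D^\sigma$, give the variable $V$ a new *coordinate* $y_v\in\Gamma$, and choose a child $c(v)\in F_\sigma$. Set $y_v=0$ for $v\in D^\sigma$. Define
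$$\rho_v=y_v+\sum_{v':\,c(v')=v}y_{v'},\qquad \omega_b=\sum_{v\in b}\rho_v,\qquad \omega_C=(\omega_{b(\sigma,C)})_{\sigma\in\mathcal S}.$$
Every record carries all these coordinates, so these are functions of a single record. The function $\rho_v$ involves only $V$ and its parents. Each coordinate appears in two of the $\rho_v$, both from the same copy. Thus, for every $\sigma$, every $i$ and every record $x$,
$$\sum_{\text{blocks }b\text{ of }F_\sigma\text{ in copy }i}\omega_b(x)=0.\tag{3}$$

**Parameters.** The parameters are a function $\Theta_b$ on $\Gamma$ with average 1 for each free block, and a function $\psi_C$ on $\Gamma^{\mathcal S}$ for each cell. We index their Fourier coefficients $t_\tau$ by *modes* $\tau$, and give each mode a set of *sites*.

- A mode $(b,\gamma)$ consists of a free block and a nontrivial character. Its sites are the coordinates of $b$.
- A mode $(C,\gamma)$ consists of a cell and any tuple of characters $\gamma=(\gamma_\sigma)$. Its sites are the vertices of $C$, together with the coordinates of $b(\sigma,C)$ for every $\sigma$ with $\gamma_\sigma$ nontrivial.

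The sites of a mode form a tree of private links. Let $L(\tau)$ be the set of shared parents of the variables that carry these sites.

**Lemma 2.** *For every $n_0$ there is $\eta>0$ with the following property. Suppose each $t_\tau(u)$ is a sum of at most $n_0$ terms, each bounded by $\eta$ and equal to a constant times a product of functions of single members of $L(\tau)$. Then there is a model with positive kernels in which $Q_S$ has density*
$$\beta\sum_{\mathcal M}\ \prod_{C\in\mathcal M}\xi_C\,\bar\psi_C(\omega_C)\prod_{b\text{ free}}\bar\Theta_b(\omega_b),\tag{4}$$
*both for $S=\mathbf V$ and for $S=\mathbf Y^*$ with $f$ substituted. The sum is over sets $\mathcal M$ of cells. In the term for $\mathcal M$, a block is **dead** if one of its coordinates belongs to a variable outside $S$ or in a cell of $\mathcal M$. A bar means that the argument of every dead block is averaged over $\Gamma$.*

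*Proof.* Index all summands of all the $t_\tau$ by $\iota$. Write each summand as a product with one factor per site, depending only on shared parents of that site's variable. If $\eta$ is small, rescaling makes all factors small.

Give each edge in the tree of $\iota$ an independent uniform sign, stored in the private variable that labels the edge. Let $\alpha_{\iota,v}$ be the factor at site $v$ times the signs on the incident edges. Let $\gamma^\iota$ denote the character of $\iota$, or its relevant component. Give $V$ the density
$$\prod_{\text{coordinates }v\text{ of }V}\Big(1+\sum_{\iota:\,v\text{ is a site}}\alpha_{\iota,v}\gamma^\iota(\rho_v)\Big)\ +\sum_{\iota\text{ of the cell }C\ni V}\alpha_{\iota,V}\,\xi_V\prod_{\sigma}\gamma^\iota_\sigma(\rho_{V^{\sigma(C)}}).$$
The last sum is absent for $V\notin D$. For $V\in\mathbf Y^*\setminus D$, multiply the density by $1+\chi_V/2$. These densities are positive. They have average 1, because $\gamma^\iota(\rho_v)$ averages to zero over $y_v$, and $\xi_V$ averages to zero over $s_V$.

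Expand the product over $V\in S$ and average over the edge signs. A monomial survives only if each $\iota$ is selected at all of its sites or at none. At most one $\iota$ can be selected for each cell and each free block. Let $\mathcal M$ be the set of cells with a selection. The coordinates of variables in these cells are unavailable, as are those of variables outside $S$. This removes exactly the modes with a nontrivial character on a dead block, which is the same as averaging over that block's argument. ∎

Next we choose the law of the coefficients. Consider the modes with $L(\tau)\neq\emptyset$. Call two of them *adjacent* if their sets $L$ intersect. Let $\mathbb E_0$ be expectation when their coefficients are independent and uniform on $k+1$ distinct points of $[-\eta,\eta]$. We view $\mathbb E_0$ as a linear functional on polynomials of degree at most $k$ in each coefficient.

Fix a shared variable $U_0$. A functional is *admissible* if it is a linear combination of tensor products $\bigotimes_\tau\ell_\tau$ of the following kind. There is a nonempty set $J$ of modes, connected under adjacency, with $U_0\in L(\tau)$ for some $\tau\in J$. For $\tau\in J$ we have $\ell_\tau(1)=0$, and for $\tau\notin J$ we have $\ell_\tau=\mathbb E_0$.

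**Lemma 3.** *If $\eta$ is small enough, then for every sufficiently small admissible $\Lambda$, including $\Lambda=0$, there is a model of the form (4) whose coefficients have moment functional $\mathbb E_0+\Lambda$. Coefficients with $L(\tau)=\emptyset$ may be any constants in $[-\eta,\eta]$.*

*Proof.* By interpolation, every functional in one coefficient has the form $P\mapsto\mathbb E_0[gP]$. It kills constants exactly when $g$ has mean zero. Fixing a basis of mean zero functions on $k+1$ points, we can write
$$\Lambda(P)=\mathbb E_0\Big[P\sum_jc_j\prod_{\tau\in J_j}g_{j,\tau}(t_\tau)\Big].$$
The finite index set does not depend on $\eta$ or $\Lambda$.

Choose a spanning tree of each $J_j$. Give each edge an independent uniform sign, stored in a shared variable common to the sets $L$ of its endpoints. Store a uniform index $I$ in $U_0$. Given these variables, draw the $t_\tau$ independently with densities
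$$1+\sum_{j:\,\tau\in J_j}c_{j,\tau}\,g_{j,\tau}(t_\tau)\times(\text{product of the signs at }\tau\text{ in tree }j).$$
At one mode of each $J_j$ with $U_0\in L(\tau)$, also multiply the summand by $\mathbb I(I=j)$. Choose the constants so that $\Pr(I=j)\prod_\tau c_{j,\tau}=c_j$. For small $\Lambda$, they can be chosen so that all densities are positive.

Averaging over the signs retains only monomials in which each $j$ is selected on all of $J_j$ or nowhere. The indicators allow at most one $j$. The moment functional is therefore $\mathbb E_0+\Lambda$.

The draw of $t_\tau$ uses a random seed, which we store in one member of $L(\tau)$. Summing over the values of the signs and index that this draw uses puts $t_\tau$ in the form required by Lemma 2. The number of summands does not depend on $\eta$ or $\Lambda$, so $\eta$ can be fixed first. ∎

We need two further facts. First, each functional in one coefficient is a multiple of $\mathbb E_0$ plus a functional that kills constants. So any functional on a group of modes that kills constants is a sum of tensor products as above, with nonempty, but not necessarily connected, sets $J$ inside that group.

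Second, for $z\in\Gamma^k$ write $\Theta_b[z]=\prod_i\Theta_b(z^i)$. Up to the order of the entries of $z$, these monomials form a basis of the polynomials of total degree at most $k$ in the coefficients of $\Theta_b$. Their average is 1. Hence every symmetric function on $\Gamma^k$ equals $z\mapsto\ell(\Theta_b[z])$ for some functional $\ell$, and its average is $\ell(1)$. Put $\mu_b(z)=\mathbb E_0\Theta_b[z]$.

### Proof Of Theorem 2

Let $D$ have no valid placement in $k$ copies.

**Case 1: $D$ has a shared parent.** Call this parent $U_0$. Let $\mathcal S$ consist of all placements without a conflict. Each has a hedge.

Every cell has a shared parent, since distinct cells can only be linked through shared variables. Every free block has one too, since a shared edge attaches it to the rest of its tree. Thus $L(\tau)\ne\emptyset$ for every mode.

*Step 1: a cancelling factor for each placement.* Fix $\sigma\in\mathcal S$. Consider points $(w,z)$ with a component $w_C\in\Gamma$ for each cell and a component $z_b\in\Gamma^k$ for each free block of $F_\sigma$. Call a component *active* if its block is free or proper. Let $r$ be the number of active components.

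Let $\Sigma_\sigma$ be the set of points for which one can choose an entry of each $z_b$ so that, for every copy $i$,
$$\sum_{C:\,\sigma(C)=i}w_C+\sum_{b\text{ free in copy }i}(\text{chosen entry of }z_b)=0.$$

Take $m>2^rk^r$ for all $\sigma$. For each point of $\Sigma_\sigma$, there are shifts $g_j\in\Gamma$, one for each active component, with the following property. Shifting any nonempty set of active components moves the point outside $\Sigma_\sigma$. Here a shift of $z_b$ is added to all its entries.

To see this, choose the shifts uniformly at random. For a given nonempty set, the total shift in some copy is uniform, and at most $k^r$ of its values keep that copy's equation solvable. A union bound finishes the argument. Choose the shifts to depend on each $z_b$ only through its multiset of entries, and define
$$G_\sigma=\sum_{(w,z)\in\Sigma_\sigma}\ \prod_b\mu_b(z_b)\sum_{B}(-1)^{|B|}\,\mathbb I_{\{(w,z)\text{ shifted on }B\}},\qquad \Phi_\sigma=\prod_b\mu_b-G_\sigma.$$
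The inner sum is over all sets $B$ of active components. The function $G_\sigma$ is symmetric in the entries of each $z_b$. It averages to zero over each active component. It equals $\prod_b\mu_b$ on $\Sigma_\sigma$, so $\Phi_\sigma$ vanishes on $\Sigma_\sigma$.

*Step 2: the product is admissible.* Put $\Phi=\prod_\sigma\Phi_\sigma$, with separate arguments for each factor. Now $w_C\in\Gamma^{\mathcal S}$, and $b$ ranges over all free blocks. We construct an admissible $\Lambda$ with
$$\Lambda\Big(\prod_C\psi_C(w_C)\prod_b\Theta_b[z_b]\Big)=\Phi(w,z)\tag{5}$$
that kills every monomial whose degree in some $\psi_C$ differs from one.

Expand $\Phi$ by choosing $-G_\sigma$ for $\sigma$ in a subset $\mathcal T\subseteq\mathcal S$, and $\prod_b\mu_b$ for the other $\sigma$. Each resulting term is a linear combination of products with these factors:

- a character $\gamma$ of each $w_C$, where $\gamma_\sigma$ is nontrivial whenever $\sigma\in\mathcal T$ and $b(\sigma,C)$ is proper;
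- a symmetric function of $z_b$ with average zero, for each free block of a placement in $\mathcal T$;
- the function $\mu_b$, for every other free block.

Represent a factor of the first kind by the derivative in $t_{(C,\gamma)}$ at $\psi_C=0$. Represent one of the second kind by a functional that kills constants, and one of the third kind by $\mathbb E_0$. Summing the tensor products gives (5) and the stated vanishing.

Decompose one such tensor product over individual modes. Each resulting set $J$ contains the differentiated mode of every cell, and at least one mode of every free block of every placement in $\mathcal T$. It contains no mode of any other free block.

Modes of the same cell or free block are adjacent. The modes of different cells are connected because $D$ is connected. For $\sigma\in\mathcal T$, every block of $F_\sigma$ has a mode in $J$ whose set $L$ contains all shared parents of that block. The shared edges in the tree of $F_\sigma$ connect these modes. So $J$ is connected and involves $U_0$, and $\Lambda$ is admissible.

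By Lemma 3, there are models with moment functionals $\mathbb E_0$ and $\mathbb E_0+\epsilon\Lambda$ for small $\epsilon>0$.

*Step 3: the cluster laws agree.* Multiply (4) over records $x^1,\dots,x^k$, with $S=\mathbf V$, and apply $\Lambda$. A term survives only if each cell belongs to the set $\mathcal M$ of exactly one record. Such a term is indexed by a placement $\sigma$. If $\sigma$ has a conflict, its product of $\xi_C$ vanishes.

Otherwise $\sigma\in\mathcal S$. By (5), the term is a multiple of $\Phi$ evaluated at $w_C=\omega_C(x^{\sigma(C)})$ and $z_b^i=\omega_b(x^i)$, with the entries of dead blocks averaged.

A block of $F_\sigma$ in copy $i$ is not dead in record $i$. Indeed, its coordinates come from vertices $V^i\notin D^\sigma$, and these $V$ lie in no cell assigned to record $i$. By (3), every point in the average therefore has its $\sigma$-part in $\Sigma_\sigma$. The factor $\Phi_\sigma$ vanishes there. So the two models have the same $P_k$.

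*Step 4: the responses differ.* Apply $\Lambda$ to (4) with $S=\mathbf Y^*$ and $f$ substituted. Only the term in which $\mathcal M$ contains every cell survives. To evaluate it by (5), also average each $z_b$ over its last $k-1$ entries.

Each $F_\sigma$ has a vertex $V^i\notin D^\sigma$ linked to $D^\sigma$. Since $D$ is a district, either $V\in D$ or $V\notin\mathbf Y^*$. The block of $V^i$ is therefore dead. It is also free or proper, so $G_\sigma$ averages to zero.

What remains is $\beta\prod_C\xi_C$ times one function of $\omega_b$ with average 1 for each free block that is not dead. Under the uniform measure, these $\omega_b$ are independent and uniform, because the map from the coordinates $y_v$ to the corresponding $\rho_v$ is triangular. They are also independent of the signs. By (2), the means of $s_{\mathbf Y}$ under $f$ in the two models differ by $\epsilon\,2^{-|\mathbf Y^*\setminus D|}$.

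**Case 2: $D$ has no shared parent.** Then $D$ is a single cell. If it has a conflict, take $\mathcal S=\emptyset$ and $\psi_D=\lambda$, a small constant. The factor $\xi_D$ vanishes on every record, so $P_k$ does not depend on $\lambda$. By (2), the response does.

Otherwise the placement in copy 1 has a hedge in $\mathcal G^k$. Forgetting copy indices gives a hedge for $D$ in $\mathcal G$. It is strictly larger than $D$ because every link to the placed cell is private and so stays in copy 1.

Use this hedge, in copy 1, as the only $F_\sigma$. The block of $D$ is proper and contains a vertex outside $\mathbf Y^*$. Number the free blocks $1,\dots,r$, and write $\psi=\psi_D$. By (3) and (4), a record has conditional density
$$\beta\,\big(1+\xi_D\,\psi(\omega_1+\dots+\omega_r)\big)\prod_{b=1}^r\Theta_b(\omega_b).\tag{6}$$
Under $f$ the block of $D$ is dead. So the mean of $s_{\mathbf Y}$ is $\lambda\,2^{-|\mathbf Y^*\setminus D|}$, where $\lambda=\operatorname{avg}\psi$. The coefficient $\lambda$ must be constant across clusters. We change it without changing $P_k$.

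If $r=0$, choose a small nonrandom $\psi$ with $\psi(0)=0$ and average $\lambda$. Then (6) does not depend on $\lambda$.

If $r\ge1$, write $\psi=\lambda+\varphi$. Every block now has a shared parent, so Lemma 3 applies to the coefficients of $\varphi$ and of the $\Theta_b$. Take any of these parents as $U_0$.

For $z=(z_1,\dots,z_r)\in(\Gamma^k)^r$, let $K(z)$ be the set of sums formed from one entry of each $z_b$. It has at most $k^r$ elements. Take $m>2^rk^{2r}$. A union bound gives shifts $g_1,\dots,g_r$ such that $K(z)+\sum_{b\in B}g_b$ is disjoint from $K(z)$ for every nonempty $B$. There is also a point $w^*$ outside $K(z)$ and all these translates. Make these choices depend only on the multisets of entries of the $z_b$.

For a function $h$ on $\Gamma$, let $T_zh$ equal $h$ on $K(z)$ and zero elsewhere, except that its value at $w^*$ is chosen to make its average $\lambda$. For a polynomial $R$ on the set of functions with average $\lambda$, define
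$$\ell_z(R)=\mathbb E_0\big[R(T_z\varphi)-R(T_z(\lambda+\varphi))\big].$$
This functional kills constants. Viewed as a functional in the coefficients of $\psi-\lambda$, it tends to zero as $\lambda\to0$. Put $\mu(z)=\prod_b\mu_b(z_b)$, and define
$$\Lambda_\lambda\Big(R(\psi)\prod_b\Theta_b[z'_b]\Big)=\sum_z\mu(z)\,\ell_z(R)\sum_B(-1)^{|B|}\,\mathbb I(z'=z\text{ shifted on }B).$$
The right side is symmetric in each $z'_b$ and averages to zero over it. So $\Lambda_\lambda$ is a sum of tensor products that kill constants in every block. The blocks are connected by shared edges, so $\Lambda_\lambda$ is admissible. It tends to zero with $\lambda$.

By (6), the conditional probability of any $k$ records has the form $R(\psi)\prod_b\Theta_b[z'_b]$, where $R$ uses only the values of $\psi$ on $K(z')$. In a summand with $B\neq\emptyset$, every function $T_zh$ vanishes on $K(z')$, so $\ell_z(R)=0$. Only $z=z'$ with $B=\emptyset$ remains, and it contributes
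$$\mu(z')\,\mathbb E_0\big[R(\varphi)-R(\lambda+\varphi)\big].$$
The model with constant $\lambda$ and moment functional $\mathbb E_0+\Lambda_\lambda$ thus gives these records probability $\mu(z')\mathbb E_0R(\varphi)$. So does the model with constant $0$ and functional $\mathbb E_0$. For small $\lambda\ne0$, both models exist and their responses differ. ∎

### Proof Of Corollary 1

All cells are single vertices, so a placement is a coloring. Suppose it is valid. If an edge $V\to V'$ in $D$ joined different colors, adding $V^{\sigma(V')}$ to $D^\sigma$ would give a hedge.

Suppose $D$ had a hedge in $\mathcal G$. Let each of its extra vertices choose a child in the hedge, and place the vertex in that child's copy. All links are shared, so this would give a hedge for $D^\sigma$. A valid placement also has no conflict. Both conditions follow.

Conversely, take a coloring as stated. A hedge for $D^\sigma$ must project onto $D$, since $D$ has no hedge in $\mathcal G$. Each of its vertices $V^i$ then has a directed path within $D$ to a vertex of color $i$. So $V$ has color $i$, and $V^i\in D^\sigma$. This contradicts the requirement that a hedge be strictly larger than $D^\sigma$. ∎

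### Proof Of Theorem 3

We show that, throughout the algorithm, every valid placement $\sigma'$ has the form $h\circ\sigma$, where $\sigma$ is the current placement. This is true at the start.

Let $F$ be a hedge for $D^\sigma$. The map $V^i\mapsto V^{h(i)}$ sends $F$ to a connected set containing $D^{\sigma'}$, in which every vertex outside $D^{\sigma'}$ has a child. Since $\sigma'$ is valid, this image equals $D^{\sigma'}$. So each $V^i\in F$ has $V$ in a cell $C$ of $D$, and $h(i)=h(\sigma(C))$. This justifies both the failure and the merge in step 2.

Conflicts persist under merging, which justifies step 3. Each merge reduces the number of occupied copies, and Lemma 1 finds hedges in polynomial time. This proves the first two claims.

For fixed $k$, valid placements are certificates, so the problem is in NP. For hardness, take a hypergraph with edges of size two or three. Deciding whether it has a $k$-coloring with no monochromatic edge is NP-complete for each $k\ge2$. This is set splitting for $k=2$, and it includes graph coloring for $k\ge3$ (Garey and Johnson 1979).

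For each hypergraph vertex $c$, create a variable $M_c$ with shared parent $U$ and child $Y$. The outcome $Y$ has no hidden parent. Add new treatments for each hypergraph edge, using a separate private variable for each link.

- For $\{c,c'\}$, add $A\to M_c$, and link $A$ to $M_{c'}$.
- For $\{c,c',c''\}$, add $A_1\to A_3\to M_c$ and $A_2\to M_{c'}$. Link the consecutive members of $M_{c''},A_1,A_2,A_3$.

Set all treatments to constants. The districts are $\{Y\}$ and the set $D$ of all $M_c$. Every cell is a single vertex, and there are no conflicts.

A hedge for $D^\sigma$ contains no copy of $Y$, and hence no unplaced copy of any $M_c$. It must therefore contain a treatment. A copy $A^i$ from an edge of size two requires $\sigma(c)=\sigma(c')=i$.

For an edge of size three, a treatment in copy $i$ can connect to $D^\sigma$ only through $A_1^i$ and $M_{c''}^i$. The vertex $A_1^i$ needs its child $A_3^i$. That vertex needs its child $M_c^i$ and its only neighbor $A_2^i$, which needs $M_{c'}^i$. So the edge is monochromatic.

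Conversely, the treatments of a monochromatic edge extend $D^\sigma$ to a hedge. Valid placements are therefore exactly the required colorings. ∎

### Proof Of Theorem 4

In case 1, Theorem 2 for $\mathcal G_0$ gives two models with the same law of one record and different responses. Let $U$ have no effect in either model. Their infinite clusters then have the same law.

In the other cases, no cell has a conflict or a hedge in $\mathcal G_0$. Lemma 1, applied at a fixed $u$, expresses every $Q_C(\cdot\mid u)$ as a function of $p_u$. An infinite cluster reveals $p_U$ almost surely, so it identifies (1).

*Case 2.* We modify Case 1 of Theorem 2 so that the state spaces do not depend on $k$. Let the district that is not rigid have $n$ cells. Let $\mathcal S$ consist of its placements in $n$ copies that have no conflict. Every placement in $k$ copies without a conflict is one of these after renaming copies. The sets $\Sigma_\sigma$ ignore the order of records, so this $\mathcal S$ suffices for Step 3.

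Replace $\mu_b(z)$ by $m^k\,\mathbb I(z=0)$, which is symmetric and has average 1. Shifts are now needed only at points where every $z_b=0$. At such a point, only one value of the total shift in a copy keeps its equation solvable. So $m>2^r$ suffices.

All modes have $L(\tau)=\{U\}$, so every functional that kills constants is admissible. Steps 3 and 4 are otherwise unchanged. We obtain counterexamples for every $k$ on the same state spaces.

*Case 3.* Case 2 of Theorem 2 applies to the rigid district with a hedge. It gives each variable at most a sign, a tag and one coordinate in $\Gamma$. Its counterexample for cluster size $k$ thus has $O(k^{2|\mathbf V|})$ states per variable. This proves the lower bound.

For the upper bound, let $D$ be rigid. Then $Q_D$ does not depend on $u$. Lemma 1 obtains it from $p_u$ in a bounded number of steps, using products, quotients, and sums of at most $d^{|\mathbf V|}$ terms. Clearing denominators gives $Q_D(x)=R(p_u)/R'(p_u)$. Here $R$ and $R'$ are nonzero polynomials with nonnegative coefficients and degree at most $d^C$. Hence
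$$Q_D(x)=\mathbb E R(p_U)\,/\,\mathbb E R'(p_U).$$
Both expectations are determined by $P_k$ once $k$ reaches these degrees. The remaining district is identified from $k_0$ records as in Theorem 1.

*Case 4.* Theorem 1 gives $k^*(d)\le k_0$. If $k_0>1$, Theorem 2 at cluster size $k_0-1$ gives equality for all large $d$. ∎

### Proof Of Theorem 5

The pair consisting of $P_k$ and the response is the mean of a bounded vector under the law of $U$. By Carathéodory's theorem, we can restrict $U$ to a bounded number of values without changing this pair. Next apply the same argument to each private variable in turn, preserving the finite lists $Q_{\mathbf V}(x\mid u)$ and $Q^f_{\mathbf Y^*}(x\mid u)$.

The set of pairs attained with $\theta_V\ge\delta$ is therefore a continuous image of a compact set. On this set the response is a function of $P_k$, so it is a uniformly continuous function of $P_k$.

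For the upper bound, take $k$ independent samples of size $n$. Over all tuples with one record $(U_j,X_j)$ from each sample, average
$$N^{k-1}\,\mathbb I(U_1=\dots=U_k)\prod_j\mathbb I(X_j=x^j).$$
This is unbiased for $P_k(x^1,\dots,x^k)$. Two tuples with exactly $j\ge1$ records in common have covariance at most $N^{j-1}$. So the variance is at most $\sum_{j=1}^k\binom kjN^{j-1}n^{-j}$.

If $n\ge KN^{1-1/k}$ and $K\ge1$, this is at most $2^k/K$. Take $K$ large and report the response of the model whose $P_k$ is closest to the estimate. Chebyshev's inequality and uniform continuity give the required accuracy.

The lower bound is trivial for $k=1$. For $k\ge2$, take two models with the same $P_{k-1}$ and different responses. By the reduction above, we may assume that their hidden state spaces are finite. Their kernels are then bounded below.

In each model, assign an independent draw of the shared variable to each of the $N$ levels. As $N\to\infty$, the resulting responses converge in probability to the two distinct original responses.

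With probability at least $1-n^k/N^{k-1}$, no level occurs $k$ times among $n$ records. Given any such list of levels, the data have the same law in both constructions. If $n\le cN^{1-1/k}$ with $c$ small, no test can distinguish the constructions with probability $3/5$. For small $\varepsilon$ and large $N$, an estimator with the stated accuracy would do so. ∎
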